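# On the price of a stale clock for Bayesian bandit index policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

An index such as that of Bayes-UCB is computed from the rewards of one arm and from the current time. We ask what happens to the regret when the time is only announced at dates $t_1<t_2<\dots$ that do not depend on the rewards. We consider Bernoulli arms, an unknown horizon, and indices that depend on the arm's own sequence of rewards, on the dates announced so far and on a shared random seed. If it is only known that $t_{k+1}\le C(t_k+1)^L$, with $L>1$, then in the worst case over the dates the constant of Lai and Robbins is multiplied by exactly $(L-1)/\log L$. A randomised variant of Bayes-UCB, in which the leading arm serves as a clock, achieves this factor at every parameter. No uniformly efficient policy of this type does better, except on a null set of parameters. When the dates are known in advance, such policies can be asymptotically optimal if and only if $\log t_{k+1}/\log t_k\to1$, and can have logarithmic regret if and only if this ratio is bounded.

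## 1 Two ingredients of a bandit index: rewards and time

Consider $K\ge2$ independent Bernoulli arms with unknown means $\theta\in(0,1)^K$, the largest of which is $\theta^*$. The $s$-th draw of arm $j$ returns $Y_{j,s}$. The decision taken after $t$ rounds is said to be taken at time $t$, and $N_j(t)$ is the number of draws of arm $j$ in the first $t$ rounds. The regret is
$$R_n(\theta)=\sum_j(\theta^*-\theta_j)\,\mathbb E_\theta[N_j(n)].$$

A strategy is *uniformly efficient* if $R_n(\theta)=o(n^a)$ for all $\theta$ and all $a>0$. Let $d$ be the Bernoulli Kullback-Leibler divergence. Lai and Robbins [10, Theorem 2] proved that such a strategy satisfies, for every suboptimal arm $j$ and every $\epsilon>0$,
$$\mathbb P_\theta\left(N_j(n)\ge\frac{(1-\epsilon)\log n}{d(\theta_j,\theta^*)}\right)\longrightarrow1.\tag{1}$$
Its regret is thus at least $(1-o(1))\kappa(\theta)\log n$, where $\kappa(\theta)=\sum_{j:\theta_j<\theta^*}(\theta^*-\theta_j)/d(\theta_j,\theta^*)$.

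Kaufmann, Cappé and Garivier [8] observe that the index of an idle arm keeps moving: it goes up for UCB and down for the finite-horizon Gittins policy. Their Bayes-UCB index, a posterior quantile of order about $1-1/t$, reaches the constant $\kappa(\theta)$ (see also [7]). Older rules based on a fixed quantile may fail to learn [1]. The clock therefore matters, and we ask how accurate it has to be.

**The stale-clock formulation.** A *schedule* $\sigma$ is a deterministic sequence of integers $0=t_0<t_1<\cdots$, called refresh times. The times $t_k\le t<t_{k+1}$ form epoch $k$. At such a time, a *stale index policy* draws the arm that maximises
$$g_j\big(U;\ t_0,\dots,t_k;\ Y_{j,1},\dots,Y_{j,N_j(t)}\big).$$
The $g_j$ are arbitrary measurable real functions, $U$ is a random seed independent of the rewards, and ties go to the smallest label. In this model:

- the index of the drawn arm is updated at once, while the others are frozen until the next refresh;
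- any function of the arm's posterior and of the last announced time is allowed, and so is a posterior sample renewed only at draws of that arm and at refreshes;
- an index sees neither the other arms' rewards nor the dates at which its own were collected.

For $L>1$ and $C\ge1$, let $\mathcal S(L,C)$ be the class of schedules with $t_{k+1}\le C(t_k+1)^L$ for all $k$. Such a schedule may have only $O(\log\log n)$ refreshes before time $n$. A policy is uniformly efficient *on this class* if $\sup_{\sigma\in\mathcal S(L,C)}R_n(\theta)=o(n^a)$ for all $\theta$ and $a>0$. We write
$$\Phi(L)=\frac{L-1}{\log L},\qquad\Phi(1)=1,\qquad\Phi(\infty)=\infty.$$

**Stale indices: how much efficiency is lost?** Section 2 gives a policy that loses a factor $\Phi(L)$ on $\mathcal S(L,C)$. Section 3 shows that a uniformly efficient stale index policy cannot lose less, for almost every $\theta$. Section 4 treats schedules known in advance.

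The closest work is by Gore and Kalyanakrishnan [3], who study indices that never see the clock. They show that this restricts the achievable rates, and they construct such policies with sub-polynomial regret. Our subject is the range between no clock and an exact one.

Sparse sequences of dates also appear in two other settings.

- Besson and Kaufmann [2] restart a fixed-horizon algorithm at times $T_0^{L^k}$ and bound the loss by a factor $L^2/(L-1)\ge4$. For $L=2$, our factor is about $1.44$.
- Jin et al. [4] show that an asymptotically optimal anytime *batched* algorithm needs more than any constant multiple of $\log\log n$ batches. Section 4 finds a similar threshold, in a different model. A batched algorithm pools the data of all arms but cannot react within a batch. A stale index policy reacts to every reward but never pools.

## 2 Playing with a stale clock: the Hold-Bayes-UCB algorithm

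When the horizon is known, it can replace the current time in the index, as in Lai [9]. This suggests replacing $t$ by a bound on the end of the epoch. We first analyse that rule along the lines of [7, 8], and then improve on it.

**Bounding the quantile.** For $T>1$, let $q_j(s,T)$ be the quantile of order $1-1/T$ of $\mathrm{Beta}(S+1,s-S+1)$, where $S=Y_{j,1}+\dots+Y_{j,s}$. As recalled in [8], this distribution gives $[x,1]$ the mass $\pi=\mathbb P(\mathrm{Bin}(s+1,x)\le S)$. Hence
$$(1-x)\,\mathbb P(\mathrm{Bin}(s,x)\le S)\le\pi\le\mathbb P(\mathrm{Bin}(s,x)\le S).\tag{2}$$

In this section arm 1 is optimal and arm $j$ is suboptimal. Fix $0<\epsilon<(\theta_1-\theta_j)/2$, and put $x=\theta_1-\epsilon$ and $d_\epsilon=d(\theta_j+\epsilon,x)$. Let $s_\epsilon$ be the last $s$ at which the mean of the first $s$ rewards of arm $j$ exceeds $\theta_j+\epsilon$, or $0$ if there is none. By Hoeffding's inequality, $s_\epsilon$ has an exponential tail. Define
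$$\nu(T)=1+\max\left(s_\epsilon,\frac{\log T}{d_\epsilon}\right),\qquad E(T)=\{\exists s\ge0:\ q_1(s,T)<x\}.$$

**Lemma 1** *There are $c,\delta>0$ such that $\mathbb P(E(T))\le cT^{-1-\delta}$ for all $T>1$. Outside $E(T)$, if $q_j(s,T)\ge q_1(r,T)$ for some $r$, then $s\le\nu(T)-1$.*

*Proof.* For the first claim we may assume $T\ge2/(1-x)$. Let $S$ be the sum of the first $s$ rewards of arm 1. A median of $\mathrm{Bin}(s,x)$ is at most $\lceil sx\rceil$ [5], so (2) gives $q_1(s,T)\ge x$ whenever $S\ge sx$.

Suppose that $S=sp$ with $p<x$. Since $\mathbb P(\mathrm{Bin}(s,x)=sp)\ge e^{-sd(p,x)}/(s+1)$, the inequality $q_1(s,T)<x$ requires
$$e^{-sd(p,x)}<\frac{s+1}{(1-x)T}.$$
With $\delta=d(x,\theta_1)/(2d(0,x))$, we have
$$d(p,\theta_1)\ge d(p,x)+d(x,\theta_1)\ge(1+\delta)\,d(p,x)+d(x,\theta_1)/2.$$
Each of the at most $s+1$ values of $p$ concerned therefore has probability at most
$$e^{-sd(p,\theta_1)}\le\left(\frac{s+1}{(1-x)T}\right)^{1+\delta}e^{-sd(x,\theta_1)/2}.$$
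Summing over $p$ and $s$ proves the first claim.

For the second, let $s>\nu(T)-1$. By (2) and Chernoff's bound, the posterior of arm $j$ gives $[x,1]$ a mass at most $e^{-sd_\epsilon}<1/T$. Thus $q_j(s,T)<x$. $\square$

**A first solution.** Use the index $q_j(N_j(t),T(t))$, where $T(t)\ge t+2$ is nondecreasing and constant on each epoch. By Lemma 1,
$$N_j(n)\le\nu(T(n))+\sum_{t\ge0}\mathbf 1_{E(T(t))},$$
and the sum has bounded expectation. Letting $\epsilon\to0$ gives
$$R_n(\theta)\le(1+o(1))\,\kappa(\theta)\log T(n).\tag{3}$$
On $\mathcal S(L,C)$, the choice $T(t)=C(t_k+1)^L+1$ loses at most a factor $L$.

**Using the leading arm as a clock.** The first solution explores for the whole epoch as soon as the epoch starts. However, the most drawn arm knows the time up to a factor $K$ from its own count. It can keep the other arms waiting until a threshold is reached. We place the thresholds on a grid with a random phase, a classical device in online search [6].

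Let $U$ be uniform on $[0,1)$, and set
$$\lambda=\frac{\log C+L\log(3K)}{L-1},\qquad H_i=\exp\big(\lambda(L^{i+U}-1)\big)\quad(i\ge0).$$
Then $H_{i+1}=C(3KH_i)^L$ and $H_i\ge6^i$. The *stage* of epoch $k$ is the smallest $i\ge0$ such that $t_k\le2KH_i$. In an epoch of stage $i$, Hold-Bayes-UCB gives arm $j$ the index
$$\begin{cases}2&\text{if } i\ge1\text{ and }2H_{i-1}\le N_j(t)<H_i\quad\text{(the arm is held)},\\ q_j(N_j(t),H_{i+1})&\text{otherwise.}\end{cases}$$

**Theorem 1** *For every $\theta\in(0,1)^K$, every suboptimal arm $j$ and every $y\in[1,L]$, Hold-Bayes-UCB satisfies*
$$\limsup_{n\to\infty}\sup_{\sigma\in\mathcal S(L,C)}\frac{R_n(\theta)}{\log n}\le\Phi(L)\,\kappa(\theta),$$
$$\limsup_{n\to\infty}\sup_{\sigma\in\mathcal S(L,C)}\mathbb P_\theta\left(N_j(n)>\frac{y\log n}{d(\theta_j,\theta^*)}\right)\le1-\frac{\log y}{\log L}.$$

*Proof.* We condition on $U$. The constants below depend neither on $U$ nor on the schedule. Call a draw *free* if no arm is held when it is made. We use two facts.

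(a) Every time $t$ of stage $i$ satisfies $t<H_{i+1}$. Indeed $t_{k+1}\le C(2KH_i+1)^L\le H_{i+1}$.

(b) A free draw of stage $i\ge1$ occurs at a time $t\ge H_i$. Indeed $t>2KH_{i-1}$, so some arm has more than $2H_{i-1}$ draws. As that arm is not held, it has at least $H_i$ draws.

*Held draws.* Arm $j$ has at most $H_i$ held draws in stage $i$. If it has any, it was drawn earlier at the count $s=\lceil2H_{i-1}\rceil-1$, which lies in $[H_{i-1},2H_{i-1})$. By (a), that earlier draw belongs to stage $i-1$ or $i$. In neither stage is the count $s$ held, so the draw was free.

By Lemma 1, one of the events $E(H_i)$, $E(H_{i+1})$ and $\{\nu(H_{i+1})>H_{i-1}\}$ then occurs. Since $\log H_{i+1}=L^2\log H_{i-1}+O(1)$, the last event has probability $O(e^{-c'H_{i-1}})$ for some $c'>0$. The expected number of held draws of arm $j$ is thus at most
$$\sum_{i\ge1}H_i\left(2cH_i^{-1-\delta}+O(e^{-c'H_{i-1}})\right)=O(1).$$

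*Free draws.* By (a), the free draws made in stage $i$ on the event $E(H_{i+1})$ number $O(H_{i+1}^{-\delta})$ in expectation, which is summable over $i$. Take $\log n>\lambda(L-1)$, and let $H(n)$ be the first $H_i$ that is at least $n$. By (b), every free draw before time $n$ uses a quantile of order at most $1-1/H(n)$. By Lemma 1, the remaining free draws of arm $j$ therefore number at most $\nu(H(n))$.

Altogether, $N_j(n)\le\log H(n)/d_\epsilon+W$, where $\mathbb E[W]=O(1)$. Moreover,
$$\log H(n)+\lambda=(\log n+\lambda)L^V,$$
where $V$ is the fractional part of $U-\log_L(1+\lambda^{-1}\log n)$. This variable is uniform on $[0,1)$, so $\mathbb E[L^V]=\Phi(L)$ and $\mathbb P(L^V>y)=1-\log y/\log L$. Apply Markov's inequality to $W$ for the second claim, and let $\epsilon\to0$. $\square$

## 3 A matching lower bound: four coupled games

An index policy compares arms through single numbers, so its preferences within an epoch cannot form a cycle. As in Weber's proof of the Gittins theorem [11], the relevant numbers are minima of the indices along each arm. We combine this with the change of measure of [10].

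The idea is the following. A trailing arm may in fact be the best one, and a slightly worse leader must give way to it in time. When the leader gives way, it also releases all the exploration planned for the rest of the epoch.

**Comparing indices across games.** Fix the seed, the schedule, an arm $j\ge2$, and the rewards of all arms other than $1$ and $j$. Let $A,B$ be two reward sequences for arm 1. Let $X,Z$ be two reward sequences for arm $j$ with the same first $m$ terms. This defines four games $AX$, $AZ$, $BX$ and $BZ$.

**Lemma 2** *Let $\tau\le T$ and $h\ge m$ be integers with $2h+1\le T$, and suppose that no refresh time lies in $(\tau,T)$. Assume that*

*(i) $N_j^{AX}(\tau)\le m$ and $N_j^{BX}(\tau)\le m$;*

*(ii) $N_1^{AX}(2h+1)>h$, $\ N_j^{AZ}(2h+1)>h$ and $N_1^{BZ}(T)\ge T-h$.*

*Then $N_j^{AX}(2h+1)\ge N_j^{BX}(T-h)$.*

*Proof.* Let $s=N_j^{AX}(2h+1)$, so that $s\le h$, and suppose that $N_j^{BX}(T-h)>s$.

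The games $AX$ and $AZ$ take the same decisions up to and including the $(m+1)$-th draw of arm $j$. By (i) and (ii), this draw is decided at a time in $[\tau,2h+1)$, when arm 1 has a count $r_A\le h$. In particular $s>m$. Likewise, $BX$ and $BZ$ share the $(m+1)$-th draw of arm $j$. It is decided at a time in $[\tau,T-h)$, when arm 1 has a count $r_B\le r:=T-h-1$.

During $[\tau,T)$, the index attached to each of the four sequences is a function of its count alone. Define

- $\alpha$, the minimum of the index of $A$ over the counts $[r_A,h]$;
- $\beta$, the minimum of the index of $B$ over $[r_B,r]$;
- $\xi$, the minimum of the index of $X$ over $[m,s]$;
- $\zeta$, the minimum of the index of $Z$ over $[m,h]$.

Follow each game from the $(m+1)$-th draw of arm $j$. All the draws below are decided during $[\tau,T)$, and arm 1 wins ties.

- In $AX$, arm 1 is drawn at every count of $[r_A,h]$ while the count of $j$ is in $[m,s]$. Hence $\alpha\ge\xi$.
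- In $AZ$, arm $j$ is drawn at every count of $[m,h]$ while the count of arm 1 is in $[r_A,h]$. Hence $\zeta>\alpha$.
- In $BZ$, arm 1 is drawn at every count of $[r_B,r]$ while the count of $j$ is in $[m,h]$. Hence $\beta\ge\zeta$.
- In $BX$, arm $j$ is drawn at every count of $[m,s]$ while the count of arm 1 is in $[r_B,r]$. Hence $\xi>\beta$.

Together these give $\xi>\beta\ge\zeta>\alpha\ge\xi$, a contradiction. $\square$

**Changing the measure.** From now on, fix $\theta_2,\dots,\theta_K$, with maximum $\bar\theta$. For $a>\bar\theta$, let $N_j^a$ be the count of arm $j$ when $\theta_1=a$. The games for different values of $a$ share the seed and the rewards of arms $2,\dots,K$.

Let $\bar\theta<a<z<b<1$. Let $F(T)$ bound the expected number of suboptimal draws in $T$ rounds in the three problems where the means of arms $(1,j)$ are $(a,\theta_j)$, $(a,z)$ and $(b,z)$. Let $\ell_m$ be the likelihood ratio of mean $\theta_j$ against mean $z$ for the first $m$ rewards of arm $j$.

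**Lemma 3** *For $\tau,T,m,h$ as in Lemma 2, with $h\ge1$, and for every $G\ge1$,*
$$\mathbb P\Big(N_j^a(\tau)\le m,\ N_j^b(\tau)\le m,\ N_j^a(2h+1)<N_j^b(T-h)\Big)\le\mathbb P(\ell_m>G)+\frac{3GF(T)}{h}.$$

*Proof.* Let $A,B,X$ be the reward sequences with means $a,b,\theta_j$. Let $Z$ consist of the first $m$ terms of $X$, followed by fresh Bernoulli variables of mean $z$. By Lemma 2, the event above forces one of the three conditions in (ii) to fail.

Each failure means more than $h$ suboptimal draws in the corresponding problem. For $AX$, this has probability at most $F(T)/h$. The laws of the games $AZ$ and $BZ$ have density $\ell_m$ with respect to those in which arm $j$ has mean $z$ throughout. So each of their failures, intersected with $\{\ell_m\le G\}$, has probability at most $GF(T)/h$. $\square$

**Averaging over time.** We treat two situations together, the second being needed in Section 4. In each we choose a schedule $\sigma$, a number $\Lambda$, and a sequence of windows $J_q$ for the variable $v=\log n$. To each $v\in J_q$ we attach integers $\tau,\tau',T$ and a schedule $\sigma_v$ with no refresh in $(\tau,T)$.

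**(A)** The policy is uniformly efficient on $\mathcal S(L,C)$. Define $\sigma$ by $t_k=k$ up to a large $k_0$, and $t_{k+1}=\lfloor t_k^L/2\rfloor$ afterwards. Put $\Lambda=L$ and $J_q=[\log t_q,\log t_{2q})$ for $q\ge k_0$. For $t_k\le e^v<t_{k+1}$, take
$$\tau=t_k,\quad\tau'=t_{k+1},\quad T=2t_{k+1},\quad\sigma_v=(t_0,\dots,t_k,T,T+1,\dots).$$
Both $\sigma$ and $\sigma_v$ belong to $\mathcal S(L,C)$. They yield the same counts up to time $\tau'$, because an index does not see future refresh times.

**(B)** The policy is uniformly efficient under one schedule $\sigma$, and for some $L>1$ we have $t_{k+1}\ge t_k^L$ for infinitely many $k$. Put $\Lambda=\sqrt L$. For the $q$-th such $k$, take
$$\tau=t_k,\quad T=\lfloor t_k^L\rfloor,\quad\tau'=\lceil T/2\rceil,\quad\sigma_v=\sigma,\quad J_q=[\log\tau,\log T].$$

Let $|J_q|=\int_{J_q}dv/v$, and let $\langle\cdot\rangle_q$ be the average over $J_q$ with respect to $dv/v$. Call *marks* the values of $\tau$ and $\tau'$ used in a window. There are $q+1$ marks in (A) and two in (B). In both cases their number is $(1+o(1))|J_q|/\log\Lambda$.

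**Lemma 4** *In situation (A) or (B), let $\bar\theta<a_1<\dots<a_M<1$, $j\ge2$ and $d_j=d(\theta_j,a_M)$. Put $D_i(t)=d_jN_j^{a_i}(t)$, under the schedule $\sigma$. Then for every $y>0$,*
$$\limsup_{q\to\infty}\Big\langle\frac1M\sum_{i=1}^M\mathbb P\big(D_i(\lfloor e^v\rfloor)\le yv\big)\Big\rangle_q\le\frac1M+\frac{(\log y)^+}{\log\Lambda}.$$

*Proof.* Fix $\rho>1$. For $v\in J_q$, put
$$n=\lfloor e^v\rfloor,\qquad h=\lfloor(n-1)/2\rfloor,\qquad m=\lfloor v/(\rho d_j)\rfloor,\qquad G=e^{md_j}\le e^{v/\rho}.$$
In both situations, $\tau\le n\le T$, $\ \tau'\le T-h$, $\ \log\tau'\ge v-1$ and $\log T\le Lv$. We claim that the following hold with probability tending to one as $q\to\infty$, uniformly in $v\in J_q$:
$$D_i(\tau')>v/\rho\quad\text{for all }i,\tag{4}$$
$$i<i'\ \text{ and }\ \max\big(D_i(\tau),D_{i'}(\tau)\big)\le v/\rho\quad\Longrightarrow\quad D_i(n)\ge D_{i'}(\tau').\tag{5}$$

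Statement (4) follows from (1), since $d(\theta_j,a_i)\le d_j$. For (5), apply Lemma 3 under $\sigma_v$, with $a=a_i$, $b=a_{i'}$ and a fixed $z$ between them. As $d(\theta_j,z)<d_j$, the law of large numbers gives $\mathbb P(\ell_m>G)\to0$. Uniform efficiency gives $F(T)=e^{o(v)}$, so $GF(T)/h\to0$. This proves the claim.

Assume (4) and (5), and call $i$ *low* if $D_i(n)\le yv$. We show that every low $i$, with at most one exception, has a mark $t$ such that
$$v/\rho<D_i(t)\le yv.\tag{6}$$
If $i$ is low and $D_i(\tau)>v/\rho$, take $t=\tau$. Among the other low indices, let $i_0$ be the smallest. Each remaining one satisfies $v/\rho<D_i(\tau')\le D_{i_0}(n)\le yv$ by (4) and (5), so we can take $t=\tau'$.

For a given $i$ and a given mark $t$, the set of $v$ satisfying (6) has $dv/v$-measure at most $(\log\rho y)^+$. Sum over the marks, average over $i$ and $v$, and take expectations. This gives the bound with $\rho y$ in place of $y$. Finally let $\rho\downarrow1$. $\square$

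**Theorem 2** *Let a stale index policy be uniformly efficient on $\mathcal S(L,C)$, and run it under the schedule $\sigma$ of (A). Fix $\theta_2,\dots,\theta_K$. For all but countably many $\theta_1\in(\bar\theta,1)$, all $j\ge2$ and all $y\in[1,L]$,*
$$\limsup_{n\to\infty}\frac{R_n(\theta)}{\log n}\ge\Phi(L)\,\kappa(\theta),\qquad\limsup_{n\to\infty}\mathbb P_\theta\left(N_j(n)>\frac{y\log n}{d(\theta_j,\theta^*)}\right)\ge1-\frac{\log y}{\log L}.$$
*The same holds with any other arm as the optimal one. Both bounds of Theorem 1 are therefore sharp for Lebesgue-almost every $\theta$.*

*Proof.* We prove the first inequality with $\Lambda$ in place of $L$, in both (A) and (B). Integrating Lemma 4 over $y\in(0,\Lambda)$ and using Fatou's lemma gives
$$\liminf_{q\to\infty}\Big\langle\frac1M\sum_i\frac{\mathbb E[D_i(\lfloor e^v\rfloor)]}{v}\Big\rangle_q\ge\int_0^\Lambda\Big(1-\frac1M-\frac{(\log y)^+}{\log\Lambda}\Big)dy=\Phi(\Lambda)-\frac\Lambda M.$$
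The windows do not depend on $j$, so we may sum over $j$ with weights $(a_1-\theta_j)/d_j$. It follows that at least one $i$ satisfies
$$\limsup_{n\to\infty}\frac{R_n(a_i,\theta_2,\dots,\theta_K)}{\log n}\ge\Big(\Phi(\Lambda)-\frac\Lambda M\Big)\sum_{j\ge2}\frac{a_1-\theta_j}{d(\theta_j,a_M)}.\tag{7}$$

Fix $\gamma<\Phi(\Lambda)$, and consider the set of $\theta_1$ for which $\limsup R_n(\theta)/\log n\le\gamma\kappa(\theta)$. Suppose that it has an accumulation point in $(\bar\theta,1)$. Take $M$ large, and then $a_1,\dots,a_M$ in the set, close to that point. By continuity of $d$, this contradicts (7). The set is thus countable, and so is the union of these sets over rational $\gamma<\Phi(\Lambda)$.

For the second inequality, fix rationals $y\in(1,L)$ and $p<1-\log y/\log L$. Consider the set of $\theta_1$ for which the upper limit is at most $p$. Choose $y'>y$ and $M$ such that $p<1-\log y'/\log L-1/M$. If the set had an accumulation point in $(\bar\theta,1)$, it would contain points $a_1<\dots<a_M$ with $d_j\le(y'/y)\,d(\theta_j,a_i)$ for all $i$. Lemma 4, applied at $y'$, would then give a contradiction. So this set is countable too. The other values of $y$ follow by monotonicity.

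The label of the optimal arm was only used in the tie-breaking of Lemma 2. With any other labels, two of the four inequalities there remain strict. The last assertion follows from Fubini's theorem. $\square$

## 4 Known schedules and conclusions

When the schedule is fixed in advance, the policy may be tailored to it. Put
$$L_\sigma=\limsup_{k\to\infty}\frac{\log t_{k+1}}{\log t_k}\in[1,\infty].$$

**Theorem 3** *Fix a schedule $\sigma$, and consider stale index policies run under $\sigma$.*

*(i) Every uniformly efficient policy satisfies $\limsup R_n(\theta)/\log n\ge\Phi(\sqrt{L_\sigma})\,\kappa(\theta)$ for almost every $\theta$. For each finite $L>L_\sigma$, some policy satisfies $\limsup R_n(\theta)/\log n\le\Phi(L)\,\kappa(\theta)$ for every $\theta$.*

*(ii) Some policy satisfies $\limsup R_n(\theta)/\log n\le\kappa(\theta)$ for every $\theta$ if and only if $L_\sigma=1$.*

*(iii) Some policy has regret $O(\log n)$ for every $\theta$ if and only if $L_\sigma<\infty$.*

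*(iv) Some policy has polylogarithmic regret for every $\theta$ if and only if $\limsup_k\log\log t_{k+1}/\log\log t_k<\infty$.*

*Proof.* If $L_\sigma=1$, the lower bound in (i) follows from (1). Otherwise, situation (B) holds for every rational $L\in(1,L_\sigma)$, and the first part of the proof of Theorem 2 applies. If $L>L_\sigma$, then $\sigma\in\mathcal S(L,C)$ for some $C$, and Theorem 1 gives the upper bound.

The conditions in (ii) and (iii) are necessary by (i). Those in (ii), (iii) and (iv) are sufficient by (3), with $T(t)=t_{k+1}+1$.

It remains to prove necessity in (iv). Fix $\theta_2,\dots,\theta_K$ and $\bar\theta<a<z<b<1$, and take $j=2$. Consider the four problems where the means of arms $(1,2)$ lie in $\{a,b\}\times\{\theta_2,z\}$. There is a $p\ge1$ such that, in each of them, the expected number of suboptimal draws is at most $(\log n)^p$ for large $n$.

If the condition in (iv) fails, infinitely many $k$ satisfy $\log t_{k+1}>u^{p^2+1}$, where $u=\log t_k$. For such a $k$, large enough, set
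$$\tau=t_k,\quad T=\lfloor e^{u^{p^2+1}}\rfloor,\quad m=\lceil8u^p\rceil,\quad G=\Big(\frac{1-\theta_2}{1-z}\Big)^m,\quad h=\lceil12\,G(\log T)^p\rceil.$$
Then $\ell_m\le G$ surely, $h\ge m$, and $\log h=O(u^p)$, so that $2h+1\le T$. By Markov's inequality, each of $N_2^a(\tau)$ and $N_2^b(\tau)$ exceeds $m$ with probability at most $1/8$. Lemma 3 then shows that, with probability at least $1/2$,
$$N_2^a(2h+1)\ge N_2^b(\lceil T/2\rceil).$$
By (1), this gives $\mathbb E[N_2^a(2h+1)]\ge c\,u^{p^2+1}$ for some $c>0$. But this expectation is at most $(\log(2h+1))^p=O(u^{p^2})$, a contradiction. $\square$

Thus, in this model, an index has to be told the time on the order of $\log\log n$ times for logarithmic regret, and $\log\log\log n$ times for polylogarithmic regret. Asymptotic optimality requires more than any constant multiple of $\log\log n$ announcements. At all three thresholds, Bayes-UCB with $t$ replaced by the end of the epoch is enough. On $\mathcal S(L,C)$, holding and a random phase reduce its factor from $L$ to the optimal $(L-1)/\log L$. This gain is only in expectation: by Theorem 2, any factor below $L$ is exceeded with non-vanishing probability.

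Two questions are left open. For a schedule known in advance, we only locate the best factor between $\Phi(\sqrt{L_\sigma})$ and $\Phi(L_\sigma)$. We also do not know whether $\Phi(L)$ can be reached without a shared seed.
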